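# A Fourth-Root Regret Bound for Sleeping Experts with Dependent Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$ sleeping experts whose awake sets and losses are drawn i.i.d. from an arbitrary joint distribution. There are $p$ possible awake sets, each with a feedback graph covered by $\chi$ given cliques. The known bounds on the regret against the best ranking are $\tilde O(\sqrt{\chi pT})$ and $\tilde O(\sqrt{\chi KT})$. For $p\le\chi K$ we prove the bound $\tilde O((p\chi K)^{1/4}\sqrt T)$, with no further assumption on the awake sets or the losses. With bandit feedback and $K$ awake sets, this replaces $K\sqrt T$ by $K^{3/4}\sqrt T$. The algorithm is not computationally efficient.

The result follows from a regret bound for arbitrary policy classes in terms of their *list entropy*. Together with EXP4, this bound is optimal up to logarithmic factors in the worst case over classes with a given entropy profile. For rankings we prove a lower bound of $K^{-o(1)}\sqrt{\min\{p,\chi K\}T}$ when $\chi\ge2$ and $T\ge\min\{p,\chi K\}$. Polynomial improvements over EXP4 therefore end at $p\approx\chi K$. The exact rate for rankings at intermediate $p$ remains open.

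## 1. Introduction

In the sleeping experts problem, the learner can only follow the experts that are awake in the current round. Its performance is compared with that of the best ranking, which always follows its highest awake expert (Kleinberg et al., 2010). When availability is stochastic and independent of the losses, regret $\tilde O(\sqrt{KT})$ is attainable even with bandit feedback (Schneider & Zimmert, 2023).

Cortes et al. (2019) pointed out that independence fails in natural applications. A classifier that abstains on difficult inputs, for example, is awake precisely when its loss tends to be small. They allowed arbitrary dependence and added feedback graphs. Their algorithm, UCB-SLG, learns separately within each of the $p$ possible awake sets. This raises a basic question: *once losses may depend on the awake set, how much exploration can different awake sets share?*

Two answers are available. If $\chi$ cliques cover each feedback graph, learning separately costs $\tilde O(\sqrt{\chi pT})$. Running EXP4 over all rankings, with side observations, costs $\tilde O(\sqrt{\chi KT})$ (Auer et al., 2002; Alon et al., 2017). With bandit feedback and $p=K$, both bounds are $K\sqrt T$. This rate is unavoidable against an adversary, who can present $K/2$ hard bandit problems in succession and put each winner to sleep afterwards (Kleinberg et al., 2010). That construction uses fewer than $K$ awake sets.

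We show that the stochastic problem is polynomially easier, for every family of awake sets and every form of dependence. For $p\le\chi K$, we obtain regret
$$\tilde O\big((p\chi K)^{1/4}\sqrt T\big).$$
This improves both known bounds throughout the range $K/\chi\ll p\ll\chi K$. With bandit feedback, the range is $1\ll p\ll K^2$.

The proof has two parts. First, suppose that a policy class is covered by $e^H$ *shortlists*, each retaining $L$ cliques per awake set. We obtain regret $\tilde O(\sqrt{(pL+\chi H)T})$. The factor $\chi$ is paid only for finding the shortlist, and not for the $p$ decisions inside it. Second, we show that rankings always have such covers with $H=\tilde O(K/L)$. Balancing the two terms gives the fourth root.

We complement this with two lower bounds. One shows that the general bound, including the fourth root, cannot be improved using the sizes of these covers alone. The other shows that for rankings the improvement must end at $p\approx\chi K$.

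**Related work.** Costs that are additive in the numbers of contexts and actions go back to Awerbuch et al. (2005), in noiseless recommendation. Our search borrows their alternation between random trials and shared advice. Additive regret bounds are known when contexts form clusters with identical mean losses (Pal et al., 2023; Lee et al., 2023; Lu & Zhang, 2026). Azizi et al. (2022) study successive tasks with few optimal arms. A ranking may use all $K$ experts, and our losses have no cluster structure, so these results do not apply.

The cost of bandit feedback can also be reduced for realizable classification, where list learning plays a central role (Hanneke et al., 2026), and for sparse rewards (Erez et al., 2026). We assume neither realizability nor sparsity, and use instead the recurrence of awake sets. Our covering argument adapts the fingerprint method of Kleitman & Winston (1982).

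Section 2 defines the model. Section 3 gives the algorithm, Section 4 applies it to rankings, and Section 5 states the lower bounds. The proofs are in the appendices.

## 2. Preliminaries

There are $K$ experts and $p$ *regions*. Region $k$ has a nonempty awake set $A_k\subseteq[K]$ and a feedback graph on $A_k$ with self-loops. It comes with a partition of $A_k$ into cliques $C_{k,1},\dots,C_{k,\chi}$, some possibly empty, where $\chi\le K$. Playing an expert reveals the losses of its neighbors, and in particular those of its clique. Under bandit feedback, one can take $\chi=\max_k|A_k|$. In Cortes et al. (2019), the regions are the distinct awake sets. We also allow two regions to have the same awake set.

At each round $t$, a pair $(k_t,\ell_t)\in[p]\times[0,1]^K$ is drawn i.i.d. from an unknown distribution. The learner sees $k_t$ with its awake set and cliques, plays $I_t\in A_{k_t}$, and incurs $\ell_t(I_t)$. The horizon $T$ is known. We write
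$$w_k=\mathbb P(k_t=k),\qquad \nu_{k,i}=\mathbb E[\ell_t(i)\mid k_t=k].$$

A policy $\pi$ selects $\pi(k)\in A_k$ in every region. The regret against a class $\Pi$ is
$$R_T(\Pi)=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(\pi(k_t))\big).$$
Each ranking of $[K]$ defines the policy that selects its first awake expert. These policies form the class $\Pi_{\rm rank}$, and $R_T(\Pi_{\rm rank})$ is the *sleeping regret*. The notation $\tilde O$ hides powers of $\log(pKT)$.

Our comparison with UCB-SLG uses the worst-case cost $\sqrt{\chi pT}$ of separate learning. The gap-dependent bound in Theorem 3 of Cortes et al. (2019) multiplies the contribution of region $k$ by $w_k$, but these weights cannot be retained. For $p$ disjoint pairs of experts with constant gaps they would give $O(\log T)$, whereas the minimax regret at $T=p$ is $\Omega(p)$.

## 3. Learning with Shortlists

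### 3.1. List entropy

Let $U\subseteq[p]$ and $L\in[\chi]$. An *$L$-shortlist* on $U$ assigns to each $k\in U$ a set $\Lambda(k)\subseteq[\chi]$ of size $L$. It *covers* $\pi$ if
$$\pi(k)\in\bigcup_{c\in\Lambda(k)}C_{k,c}\quad\text{for all }k\in U.$$
The *list entropy* $H_U(L)$ is the natural logarithm of the least number of $L$-shortlists needed to cover all policies in $\Pi$. Define
$$M_U=\min_{L\in[\chi]}\big(|U|L+\chi H_U(L)\big).$$
We omit the subscript when $U=[p]$. Note that $M_U\le M$, that $H(\chi)=0$, and that $H(1)\le\ln|\Pi|$.

### 3.2. The EXP-LIST algorithm

Let $\iota=\lceil6\ln(2KT)\rceil$. Every region has a *leader*, initially its awake expert of smallest index. The leader is played whenever no test is running in that region.

**Tests.** A test of clique $c$ in region $k$ at scale $\Delta$ has at most $\tau=\lceil64\iota/\Delta^2\rceil$ stages. Initially all members of $C_{k,c}$ survive. Each stage uses two visits to $k$: the first plays the leader $a$, and the second plays any survivor.

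Let $d_i(n)$ be the average, over the first $n$ stages, of the loss of $a$ on the first visit minus the loss of $i$ on the second. Expert $i$ is discarded if $d_i(n)<-\sqrt{\iota/n}$. The test *succeeds* if, after $\tau$ stages, some survivor has $d_i(\tau)\ge3\Delta/4$, and it then returns such a survivor. Otherwise it fails, stopping early if no survivor remains.

**Searches.** A search on a set $U$ of regions, at scale $\Delta$, uses a list size $L$ and a cover $\mathcal L$ attaining $M_U$. It starts with the uniform distribution $\rho_0$ on $\mathcal L$. In iteration $s=1,\dots,S$, let $V_s$ be the set of regions of $U$ with no successful test in earlier iterations. The iteration has two steps.

1. Each $k\in V_s$ tests an independent uniform index $c_k\in[\chi]$. Let $X_s(\Lambda)$ count the successful tests with $c_k\in\Lambda(k)$. Set $\rho_s(\Lambda)\propto\rho_{s-1}(\Lambda)e^{X_s(\Lambda)}$.
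2. Draw $\Lambda\sim\rho_s$. Each $k\in V_s$ tests a uniform element of $\Lambda(k)$.

A step ends when all its tests have ended. A test requested twice in one search reuses its first result. Leaders stay fixed until the search ends. Each region with a successful test then adopts a returned expert as its leader.

**Epochs.** For $N=1,2,4,\dots$, an epoch consists of rounds $N,\dots,2N-1$. For $m=2\iota,4\iota,8\iota,\dots$, the regions visited at least $m$ and fewer than $2m$ times in the preceding epoch form a group. The groups run in parallel.

A group $U$ performs one search at each scale $\Delta_j=(2/3)^j$, for $j=1,\dots,\iota$ in order. With $\tau$ the test length at that scale, it sets
$$b=\frac{m}{26\,\iota\tau},\qquad S=\Big\lfloor\sqrt{bM_U/|U|}\Big\rfloor .$$
The search is skipped if $b<M_U/|U|$. Work unfinished at the end of the epoch is abandoned.

**Theorem 1.** *For every policy class $\Pi$ and every distribution of $(k_t,\ell_t)$, EXP-LIST satisfies*
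$$R_T(\Pi)=O\Big(\log^{5/2}(2KT)\,\sqrt{T\min_{L\in[\chi]}\big(pL+\chi H(L)\big)}\Big).$$

The two terms add because a region leaves the search after its first success. Step 2 can therefore succeed at most $p$ times, however many misleading shortlists there are. A shortlist that still contained many undiscovered improvements would force more successes than that.

For example, let $\Pi$ consist of all policies that use at most $s$ distinct experts. Then $H(\min\{s,\chi\})\le s\ln K$, and the regret is $\tilde O(\sqrt{s(p+\chi)T})$. This recovers the optimal rate for $s$ clusters of contexts (Lu & Zhang, 2026) without assuming any equalities between mean losses.

## 4. Sleeping Regret

Specifying a ranking takes about $K\log K$ bits. The next theorem shows that far fewer bits suffice to narrow its choice to $L$ experts in every awake set at once.

**Theorem 2.** *For $\Pi=\Pi_{\rm rank}$, any awake sets $A_1,\dots,A_p$, and any $L\in[\chi]$,*
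$$H(L)\le\frac{2K}{L}\,\log_2(2p)\,\ln(K+1).$$

Combining the two theorems gives our main result.

**Theorem 3.** *Suppose that $p\le\chi K$. For all awake sets and every distribution of $(k_t,\ell_t)$, EXP-LIST satisfies*
$$R_T(\Pi_{\rm rank})=O\Big((p\chi K)^{1/4}\sqrt T\,\log^3(2KT)\Big).$$

The algorithm builds its covers only on regions it has already seen. It therefore needs no advance knowledge of $p$ or of the awake sets. If some ranking is optimal in every region, the theorem also bounds the generalized sleeping regret of Cortes et al. (2019), whose benchmark is the best expert in each region.

The covers can be exponentially large, and we make no claim of computational efficiency. For unrestricted $p$, efficient learning of rankings is already as hard as agnostic learning of disjunctions (Kanade & Steinke, 2014).

## 5. Lower Bounds

Let $h:[\chi]\to[1,\infty)$ be nonincreasing, and put
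$$\Psi=\min\Big\{\chi p,\ \ \chi h(1),\ \ \min_{L\in[\chi]}\big(pL+\chi h(L)\big)\Big\}.$$
For any class with $H(L)=\tilde O(h(L))$, the better of EXP-LIST and EXP4 has regret $\tilde O(\sqrt{\Psi T})$. This is the right rate for every profile $h$.

**Theorem 4.** *Let $p,T\ge1$ and $\chi\ge2$, and let $h$ be as above. Consider $\chi$ experts, all awake in each of $p$ equiprobable regions, with bandit feedback. There is a class $\Pi$ with $H(L)=O(h(L)\log(2p\chi))$ for all $L$ such that every algorithm, on some loss distribution, has*
$$R_T(\Pi)=\Omega\big(\min\{T,\sqrt{\Psi T}\}\big).$$

For the profile $h(L)=D/L$, with $D\ge\chi$ and $D/\chi\le p\le\chi D$, we have $\Psi=\Theta(\sqrt{p\chi D})$. The fourth root is thus optimal for the entropy profile of Theorem 2. The hard class in Theorem 4 is not a class of rankings. For rankings we prove the following.

**Theorem 5.** *Let $K$ be sufficiently large, $2\le\chi\le K$, and $p,T\ge1$. There are at most $p$ distinct awake sets, each covered by $\chi$ cliques, such that every algorithm, on some distribution, has*
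$$R_T(\Pi_{\rm rank})\ge 2^{-O(\sqrt{\log K})}\min\Big\{T,\sqrt{\min\{p,\chi K\}\,T}\Big\}.$$
*For $\chi=K$, the bound holds with bandit feedback.*

## 6. Conclusion

Awake sets can share a polynomial amount of exploration even when their losses are unrelated. Consider bandit feedback with $p=K^\gamma$ awake sets and a horizon $T\ge K^2$ that is polynomial in $K$. Theorems 3 and 5 show that the rate $K\sqrt T$ can be improved by a power of $K$ exactly when $\gamma<2$.

We have determined the worst-case rate for every list entropy profile, but not the exact rate for rankings. At $p=K$, the coefficient of $\sqrt T$ lies between $K^{1/2-o(1)}$ and $\tilde O(K^{3/4})$. By Theorem 4, a better upper bound would have to use more about rankings than the estimate in Theorem 2.

## References

Alon, N., Cesa-Bianchi, N., Gentile, C., Mannor, S., Mansour, Y., and Shamir, O. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.

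Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Awerbuch, B., Patt-Shamir, B., Peleg, D., and Tuttle, M. Improved recommendation systems. *SODA*, 2005.

Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.

Cortes, C., DeSalvo, G., Gentile, C., Mohri, M., and Yang, S. Online learning with sleeping experts and feedback graphs. *ICML*, 2019.

Erez, L., Chen, F., Cohen, A., Koren, T., Mansour, Y., Moran, S., and Rakhlin, A. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.

Gopalan, P. and Yehudayoff, A. Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory of Computing*, 2020.

Hanneke, S., Meng, Q., Moran, S., and Shaeiri, A. PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.

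Kanade, V. and Steinke, T. Learning hurdles for sleeping experts. *ACM Trans. Comput. Theory*, 2014.

Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.

Kleitman, D. and Winston, K. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.

Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesvári, C. Context-lumpable stochastic bandits. *NeurIPS*, 2023.

Lu, C. and Zhang, Z. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

Pal, S., Suggala, A., Shanmugam, K., and Jain, P. Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040, 2023.

Schneider, J. and Zimmert, J. Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*, 2023.

Zhang, T. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory*, 2006.

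## A. EXP-LIST

The proof of Theorem 1 rests on a lemma about a single search. Its exponential moment step is the standard one for Gibbs posteriors (Zhang, 2006).

**Lemma 1.** *Suppose that the test outcomes of a search are given by a fixed matrix $z\in\{0,1\}^{U\times[\chi]}$. Fix $\Lambda^*\in\mathcal L$. Call $k$ missed if $k\in V_{S+1}$ and $z(k,c)=1$ for some $c\in\Lambda^*(k)$. The number $D$ of missed regions satisfies $\mathbb ED\le2M_U/S$.*

*Proof.* Define
$$G_s(\Lambda)=\sum_{k\in V_s}\sum_{c\in\Lambda(k)}z(k,c),\qquad Z_s=\sum_\Lambda\rho_{s-1}(\Lambda)e^{X_s(\Lambda)}.$$
Given the earlier iterations, $X_s(\Lambda)$ is a sum of independent Bernoulli variables with total mean $G_s(\Lambda)/\chi$. Its conditional exponential moment is thus at most $e^{2G_s(\Lambda)/\chi}$. By Jensen's inequality,
$$1\ \ge\ \mathbb E\Big[Z_s\sum_\Lambda\rho_s(\Lambda)e^{-2G_s(\Lambda)/\chi}\Big]\ \ge\ \exp\Big(\mathbb E\ln Z_s-\frac2\chi\,\mathbb E\langle\rho_s,G_s\rangle\Big).$$

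The expected number of successes in step 2 of iteration $s$ is $\mathbb E\langle\rho_s,G_s\rangle/L$. Each region has at most one such success in the whole search. Hence
$$\sum_s\mathbb E\ln Z_s\le 2L|U|/\chi.$$

On the other hand, $\prod_sZ_s\ge|\mathcal L|^{-1}\exp(\sum_sX_s(\Lambda^*))$, and $G_s(\Lambda^*)\ge D$ for every $s$. Therefore
$$\frac{S\,\mathbb ED}{\chi}-H_U(L)\le\frac{2L|U|}{\chi},$$
which gives the claim. ∎

*Proof of Theorem 1.* Since $M\ge p$, we may assume that $p\le T$. For the analysis, extend the last epoch to its full length.

**A good event.** Give each possible test, indexed by epoch, scale, region and clique, its own independent stream of loss vectors drawn from the conditional law of its region. Rounds outside tests use further independent draws. This leaves the law of the interaction unchanged. Let $\mathcal E$ be the event that both of the following hold.

- Every interval of $u$ rounds within $[1,2T]$ visits every region $k$ between $w_ku/2-\iota$ and $2w_ku+\iota$ times.
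- In every test stream, for every possible leader $a$, every clique member $i$ and every $n\le T$, we have $|d_i(n)-(\nu_{k,a}-\nu_{k,i})|\le\sqrt{\iota/n}$.

By the Chernoff and Hoeffding bounds, each individual condition fails with probability at most $2e^{-\iota}$. There are at most $4T^3+\iota^2K^2T^2$ conditions, so $\mathbb P(\mathcal E^c)=O(1/T)$.

**Tests.** A search that is not skipped has $b\ge M_U/|U|\ge1$, and hence $\tau\le T$. Also $\sqrt{\iota/\tau}\le\Delta/8$. On $\mathcal E$, each of its tests has the following properties.

(i) The test succeeds if its clique contains an expert $i$ with $\nu_{k,i}\le\nu_{k,a}-\Delta$.

(ii) Any expert $i$ that it returns has $\nu_{k,i}\le\nu_{k,a}-\Delta/2$.

(iii) The sum of $(\nu_{k,I_t}-\nu_{k,a})_+$ over its rounds is $O(\iota/\Delta)$.

For (iii), a survivor of stage $n$ has $\nu_{k,i}-\nu_{k,a}\le2\sqrt{\iota/n}$, so the sum is at most $1+4\sqrt{\iota\tau}$. By (ii), leaders never get worse on $\mathcal E$.

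**Timing.** Fix an epoch of length $N\ge2$. On $\mathcal E$, a region in the group with parameter $m$ satisfies
$$\frac m{2N}\le w_k\le\frac{10m}N,$$
and a region in no group has $w_k\le12\iota/N$.

Any $\lceil12\tau N/m\rceil\le13\tau N/m$ consecutive rounds of the epoch therefore visit each region of the group at least $3\tau-\iota\ge2\tau$ times. This is enough to complete one step. A search has $2S\le2b$ steps, so it takes at most $N/\iota$ rounds. Thus, on $\mathcal E$, all searches finish within the epoch.

There are at most $\iota$ nonempty groups, and $\sum_Um|U|\le N$. By Cauchy–Schwarz,
$$\sum_U\sqrt{m|U|}\le\sqrt{\iota N}.\tag{1}$$

**Quality of the leaders.** Fix $\pi\in\Pi$. For a region with leader $a$, let $g_k=(\nu_{k,a}-\nu_{k,\pi(k)})_+$.

Condition on the history before the epoch, and imagine running all of its searches to completion. Their results depend only on the streams and the algorithm's coins, and they agree with the actual results on $\mathcal E$. Given the streams and the earlier searches, the test outcomes of a search form a fixed matrix, independent of that search's coins.

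We may therefore apply Lemma 1, with $\Lambda^*$ covering $\pi$. Since $S\ge\frac12\sqrt{bM_U/|U|}$, the number $D_{U,j}$ of regions missed at scale $\Delta_j$ satisfies
$$\mathbb ED_{U,j}\le4\sqrt{\frac{|U|M}{b}}=O\Big(\frac{\iota}{\Delta_j}\sqrt{\frac{|U|M}{m}}\Big).\tag{2}$$
In a skipped search we count every region as missed. Then (2) still holds, because $|U|<\sqrt{|U|M_U/b}$.

Now work on $\mathcal E$. Suppose that $g_k\le\Delta_{j-1}$ before search $j$ and that $k$ is not missed. If $g_k>\Delta_j$, then by (i) a test of the clique of $\pi(k)$ would succeed. Some test in $k$ must therefore have succeeded. By (ii), we then have $g_k\le\Delta_{j-1}-\Delta_j/2=\Delta_j$ after the search.

Since $g_k\le\Delta_0=1$ initially, every grouped region ends the epoch with
$$g_k\le\Delta_\iota+\sum_{j=1}^{\iota}\Delta_{j-1}\,\mathbb I\{k\text{ is missed at scale }\Delta_j\}.$$
Here $\Delta_\iota\le1/T$. The ungrouped regions have total probability at most $\min\{1,12\iota p/N\}\le\sqrt{12\iota M/N}$. Using $w_k\le10m/N$ with (1) and (2), we find that at the end of the epoch
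$$\mathbb E\sum_kw_kg_k=O\big(\iota^{5/2}\sqrt{M/N}\big).\tag{3}$$

**Total regret.** On $\mathcal E$, the quantity $\nu_{k_t,I_t}-\nu_{k_t,\pi(k_t)}$ is at most the value of $g_{k_t}$ at the start of the epoch, plus the excess counted in (iii).

By (3), applied to the preceding epoch, the first part contributes $O(\iota^{5/2}\sqrt{MN})$ in expectation. For the second part, a search makes at most $2|U|S$ tests, whose total excess is
$$O\big(\iota\sqrt{|U|bM}/\Delta\big)=O\big(\sqrt{m|U|M}\big).$$
By (1), all tests of the epoch contribute $O(\iota^{3/2}\sqrt{MN})$.

The first two epochs and the event $\mathcal E^c$ contribute $O(1)$. Summing over the epochs proves the theorem. ∎

## B. Shortlists for Rankings

*Proof of Theorem 2.* Fix a ranking $\sigma$. We construct lists $B_k\subseteq A_k$ that contain the choices of $\sigma$, while recording a short sequence of experts that determines the lists.

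The construction proceeds in passes. At the start of a pass, let $V$ be the set of regions without a list, let $u=|V|$, and set $\theta=Lu/(2K)$. An expert is *heavy* if it is awake in more than $\theta$ regions of the current set $V$, and *light* otherwise.

While a heavy expert exists, do the following.

1. Record the heavy expert $i$ that comes first in $\sigma$.
2. For each $k\in V$ with $i\in A_k$, let $B_k$ consist of $i$ and the light experts of $A_k$.
3. Remove these regions from $V$.

When no heavy expert remains, set $B_k=A_k$ for the regions still in $V$.

Every list contains the choice of $\sigma$. Indeed, if that choice is light, it is included. If it is heavy, it cannot come after the awake expert $i$, so it equals $i$.

A light expert stays light throughout the pass. When it first is light, it is awake in at most $\theta$ remaining regions, so it enters at most $\theta$ lists as a light expert. There are thus at most $K\theta=Lu/2$ light entries in total. At most $u/2$ lists have $L$ or more light entries. Discard those lists and leave their regions for the next pass. Every retained list has size at most $L$.

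There are at most $\log_2(2p)$ passes. Each record removes more than $\theta$ regions, so a pass makes at most $2K/L$ records. The whole construction can be replayed from the recorded sequence and the awake sets, without knowing $\sigma$. The number of possible outcomes is therefore at most
$$(K+1)^{(2K/L)\log_2(2p)}.$$
Finally, replace each $B_k$ by the indices of the cliques it meets, padded to size $L$. ∎

*Proof of Theorem 3.* Let $D=2K\log_2(2p)\ln(K+1)$ and $L=\lceil\sqrt{\chi D/p}\,\rceil$. If $L\le\chi$, Theorem 2 gives $M\le p+2\sqrt{p\chi D}$. Otherwise $M\le p\chi\le\sqrt{p\chi D}$. Since $p\le\chi K\le K^2$, both cases give $M=O(\sqrt{p\chi K}\log(2K))$. Theorem 1 completes the proof. ∎

## C. Lower Bounds

Both constructions hide a structured block of experts among random decoy blocks. The following lemma shows that the structured block is hard to recognize. Its use of truncated elementary symmetric polynomials follows Gopalan & Yehudayoff (2020).

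**Lemma 2.** *Let $v\ge1$ be an integer, and let $f(1),\dots,f(p)$ be $250v$-wise independent and uniform on a finite set. Let $q_1,\dots,q_p$ be nonnegative functions on that set, each of mean one. Suppose that, outside a set of at most $v$ exceptional indices, $|q_k-1|\le1$ and the variances of the $q_k$ sum to at most $v$. Then*
$$\mathbb E\prod_kq_k(f(k))\ge1-3e^{-v}.$$

*Proof.* The product of the exceptional factors has mean one. Conditioned on the exceptional coordinates, the others are $249v$-wise independent and uniform. It suffices to treat this case, with no exceptional indices.

Put $u_k=q_k(f(k))-1$, $X=\sum_ku_k$ and $Y=\sum_ku_k^2$. Under full independence, $\mathbb Ee^{\pm X}\le e^v$ and $\mathbb Ee^Y\le e^{2v}$. Moments of order $6v$ are unchanged under our assumption, so both $\mathbb EX^{6v}$ and $\mathbb EY^{6v}$ are at most $(6v)!\,e^{2v}$. By Markov's inequality, the event $\mathcal B=\{\max(|X|,Y)>18v\}$ satisfies
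$$\mathbb P(\mathcal B)\le2e^{2v}3^{-6v}\le2e^{-4v}.$$

Let $F(\zeta)=\prod_k(1+\zeta u_k)$, and let $P$ be the sum of its coefficients of degree at most $110v$. For complex $x$ we have $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$. Outside $\mathcal B$, this gives $|F(\zeta)|\le e^{72v}$ on the circle $|\zeta|=2$. Cauchy's estimate then yields
$$|F(1)-P|\le e^{72v}2^{-110v}\le e^{-v}.$$

Each term of $P^2$ involves at most $220v$ coordinates. Hence $\mathbb EP=1$ and $\mathbb EP^2\le\prod_k(1+\mathbb Eu_k^2)\le e^v$. Since $F(1)\ge0$,
$$\mathbb EF(1)\ge\mathbb E[P\,\mathbb I\{\mathcal B^c\}]-e^{-v}\ge1-\sqrt{2e^{-3v}}-e^{-v}\ge1-3e^{-v}.\qquad∎$$

**How the lemma is used.** In both proofs below, the regions are equiprobable and there are $J$ blocks of experts. The losses of block $j$ in region $k$ are governed by a hidden symbol $f_j(k)$. Under the prior $\mathbb P_0$, all symbols are independent and uniform. The prior $\mathbb P_j$ differs only in that the vector $f_j$ has a specified $250v$-wise independent uniform law.

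Fix a round $t$. Its *transcript* consists of the earlier observations, $k_t$, $I_t$, and the hidden symbol governing the loss of $I_t$, if there is one. Even for an adaptive learner, the likelihood of a transcript factorizes over the symbols. Let $q_k$ be the posterior density of $f_j(k)$ under $\mathbb P_0$, relative to the uniform law. The likelihood ratio of the transcript under $\mathbb P_j$ and $\mathbb P_0$ is then $\mathbb E_{f_j}\prod_kq_k(f_j(k))$. The total variation distance between the two transcript laws is therefore
$$\mathrm{TV}_j\le\mathbb P_0\big((q_k)_k\text{ violates the hypothesis of Lemma 2}\big)+3e^{-v}.\tag{4}$$
The symbol revealed at round $t$ adds at most one exceptional index. We write $N_j$ for the number of plays in block $j$ before round $t$.

*Proof of Theorem 4.* Let $L$ be the largest power of two in $[2,\chi]$ with $pL\le\chi h(L)$, or $L=2$ if there is none. Put $d=\lfloor h(L-1)\rfloor$. Then
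$$\min\{pL,\chi d\}\ge\Psi/8.\tag{5}$$
Indeed, in the first case $\chi d\ge pL/2$, and maximality gives $\Psi\le4pL$. In the second case $\Psi\le\min\{4p,2\chi d\}$.

**The class.** Set $v=10d$, and form $J=\lfloor\chi/L\rfloor$ blocks of $L$ experts. Any remaining experts have loss one. Take a $250v$-wise independent uniform family $\mathcal F$ of maps $[p]\to[L]$, of size at most $(2pL)^{250v}$. Such a family is obtained by evaluating polynomials over a field of characteristic two and keeping $\log_2L$ bits.

For each block $j$ and each $f\in\mathcal F$, the class $\Pi$ contains the policy that plays expert $f(k)$ of block $j$. For $L'<L$ we have $H(L')\le\ln|\Pi|=O(d\log(2p\chi))$ and $d\le h(L')$. For $L'\ge L$ we have $H(L')\le\ln J$. This is the required entropy bound.

**The losses.** Call expert $f_j(k)$ of block $j$ *good* in region $k$. Losses are Bernoulli, with mean $(1-\varepsilon)/2$ for good experts and $1/2$ for the other members of the blocks, where $\varepsilon\le1/9$. Under $\mathbb P_j$, draw $f_j$ from $\mathcal F$. Some policy in $\Pi$ then always plays a good expert.

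**Extra information.** For each pair $(k,j)$ and each expert $a$ of block $j$, track
$$\lambda_a=\prod(1+\varepsilon y),\qquad W_{k,j}=\frac1L\sum_a(\lambda_a-1)^2,$$
where the product runs over the plays of $a$ in region $k$, and $y=1-2\ell$. After each play, we help the learner as follows.

- If $W_{k,j}>1/64$, we *open* the pair: we reveal $f_j(k)$ and freeze these variables.
- Otherwise, if $\lambda_a>9/8$, we announce whether $a$ is good. If it is, we open the pair. If not, we set $\lambda_a=0$ and apply the first rule again.

The learner may ignore this information, and the likelihood still factorizes. In an unopened pair, the posterior under $\mathbb P_0$ is proportional to $(\lambda_a)_a$, and the average of the $\lambda_a$ is at least $7/8$. The posterior density is thus at most $9/7$, and its variance is at most $2W_{k,j}$.

Let $Q_a$ be the process $(\lambda_a-1)^2$, stopped when $\lambda_a$ first exceeds $9/8$ or the pair opens. The conditional mean of $y$ lies in $[0,\varepsilon]$, so a play increases $Q_a$ by at most $2\varepsilon^2$ in expectation. Both $(\lambda_a-1)^2$ and the indicator of an announcement about $a$ are at most $64Q_a$.

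At an announcement, $\lambda_a\le5/4$ and the average of the $\lambda$'s is at least $7/8$. The answer is therefore positive with conditional probability at most $2/L$ under $\mathbb P_0$. Every open pair has either a positive answer or $W_{k,j}>1/64$. If $O_j$ counts the open pairs of block $j$ before round $t$, it follows that
$$\mathbb E_0\Big[O_j+\sum_kW_{k,j}\Big]=O\big(\varepsilon^2\,\mathbb E_0N_j/L\big).\tag{6}$$

**Conclusion.** The region $k_t$ is uniform and independent of the past. By (6),
$$\mathbb P_0(I_t\text{ is good})\le\frac9{14}+O\Big(\frac{\varepsilon^2T}{pL}\Big).$$
Treat the open pairs as exceptional in (4). Markov's inequality and (6) give
$$\frac1J\sum_j\mathrm{TV}_j\le O\Big(\frac{\varepsilon^2T}{\chi d}\Big)+3e^{-10}.$$

Take $\varepsilon=c\min\{1,\sqrt{\Psi/T}\}$ for a small absolute constant $c$. By (5), under the uniform mixture of the $\mathbb P_j$, the learner plays a good expert with probability at most $3/4$ in every round. Its average regret is at least $\varepsilon T/8$, so the same holds for some fixed instance. ∎

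*Proof of Theorem 5.* Replace $p$ by $\min\{p,\chi K\}$, and set
$$r=\lceil\sqrt{\log_2K}\,\rceil,\qquad n=\lfloor K/(2r)\rfloor,\qquad d=\lfloor n(2p)^{-2/r}\rfloor,\qquad v=\lfloor d/250\rfloor.$$
Since $p\le K^2$, we have $v\ge K2^{-O(r)}$ for large $K$.

**The awake sets.** There are $J=\lfloor\chi/2\rfloor$ *candidates*. They are always awake, and each is an isolated vertex forming its own block. There are also $r$ groups of $n$ *blockers*, all with constant loss $1/2$. Each region wakes one blocker from each group, and these blockers form a clique. Their losses are known, so the edges between them give no information. As in Kanade & Steinke (2014), blockers allow a ranking to express a disjunction.

Choose the awake blockers independently and uniformly, and view each region's blockers as a vector over $\mathbb F_2$. For $s$ given vectors to sum to zero, their choices must pair up in every group. This has probability at most $(s/n)^{sr/2}$, and it is impossible for $s=1$. The expected number of nonempty zero-sum sets of size at most $d$ is therefore at most
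$$\sum_{s=2}^d p^s(d/n)^{sr/2}\le\sum_{s\ge2}2^{-s}<1.$$
Fix a choice with no such set. In particular, the awake sets are distinct.

**The losses.** In region $k$, candidate $j$ has a Bernoulli loss with mean $(1-\varepsilon f_j(k))/2$, where $f_j(k)\in\{-1,1\}$. Under $\mathbb P_j$, draw a uniform subset $B$ of the blockers and set
$$f_j(k)=(-1)^{|B\cap A_k|}.$$
These signs are $d$-wise independent and uniform.

Call $1-2\ell$ the *gain* associated with a loss $\ell$. Consider a ranking that begins with $B$ and continues with $j$. It plays $j$ exactly when $B\cap A_k=\emptyset$, and in that case $f_j(k)=1$. Its expected gain per round is $\varepsilon2^{-r}$.

**The learner's gain.** Let $\theta_{j,k}$ be the posterior mean of $f_j(k)$ under $\mathbb P_0$ before round $t$. By Bayes' rule, one observation increases its square, in expectation, by
$$\frac{\varepsilon^2(1-\theta_{j,k}^2)^2}{1-\varepsilon^2\theta_{j,k}^2}\le\varepsilon^2.$$
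Thus $\mathbb E_0\sum_k\theta_{j,k}^2\le\varepsilon^2\,\mathbb E_0N_j$. Since $k_t$ is uniform, the learner's expected gain at round $t$ under $\mathbb P_0$ is at most
$$\varepsilon\Big(\mathbb E_0\sum_j\theta_{j,k_t}^2\Big)^{1/2}\le\varepsilon\sqrt{\varepsilon^2T/p}.$$

Apart from the one exceptional index, the posterior densities are $q_k(x)=1+\theta_{j,k}x$, with variances $\theta_{j,k}^2$. By (4) and Markov's inequality, the average of $\mathrm{TV}_j$ is at most $\varepsilon^2T/(Jv)+3e^{-v}$. The conditional mean gain at round $t$ is a function of the transcript with values in $[-\varepsilon,\varepsilon]$. Under the uniform mixture of the $\mathbb P_j$, the learner's expected gain is therefore at most
$$\varepsilon\Big(\sqrt{\frac{\varepsilon^2T}{p}}+\frac{2\varepsilon^2T}{Jv}+6e^{-v}\Big).$$

Choose $\varepsilon=2^{-r-3}\min\{1,\sqrt{\min\{p,Jv\}/T}\}$. For large $K$, the last display is at most $\varepsilon2^{-r-1}$. The average regret is then at least $\varepsilon T2^{-r-2}$. Since $Jv\ge\chi K2^{-O(r)}$, some fixed instance has the claimed regret. ∎
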